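# How ill-conditioning limits homogeneity tests for multivariate Gaussian data using rank statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity tests built on coordinatewise ranks can lose much of their power when the coordinates are nearly collinear. We determine how much of this loss is unavoidable for a shift between two Gaussian samples of comparable sizes, in fixed dimension $K$. Let $n$ be the total sample size and $\kappa$ a bound on the condition number of the correlation matrix. Our first contribution is a lower bound for all rank tests: when $K\ge3$, uniform detection requires a squared Mahalanobis distance of order at least $1/n+\kappa/n^3$. The second is a rank test that attains this order without knowing $\kappa$. The multivariate Wilcoxon statistic of Lung-Yut-Fong, Lévy-Leduc and Cappé requires order at least $\kappa/n$. When $K=2$, the optimal order is $1/n+\sqrt\kappa/n^2+\kappa/n^4$, and their statistic attains it if it is exactly centred and calibrated by permutation. For every $K\ge2$, a rank statistic can be asymptotically equivalent to Hotelling's $T^2$ under contiguous shifts when $\kappa=o(n^2)$. When $\kappa/n^2\to\infty$, there are shifts that Hotelling's test detects and no rank test does.

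## 1 Introduction

Comparing two multivariate samples is a basic task in statistics and the building block of retrospective change-point detection. When the marginal scales are arbitrary, it is natural to replace each coordinate by its ranks (Puri and Sen, 1971; Wei and Lachin, 1984). Lung-Yut-Fong, Lévy-Leduc and Cappé (2011), hereafter LLC, develop this approach by combining the marginal Wilcoxon statistics through the inverse of the Spearman matrix.

The guarantee that LLC obtain for Gaussian data depends on conditioning. Their Corollary 2 bounds the efficiency relative to Hotelling's $T^2$ from below by a quantity of order $1/\kappa$, for standardised coordinates in fixed dimension. They accordingly recommend the test for moderate correlations, and they doubt that invariance under monotone changes of the marginals can be combined with affine invariance. Since Bickel (1965) it has been known that the efficiency of the Wilcoxon scores can approach zero. We ask how much of the loss is due to these scores and how much to ranking itself.

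Pitman asymptotics cannot settle this question, because the normal scores test has efficiency one at every fixed nonsingular Gaussian law (Bhattacharyya, 1967). Bhattacharyya and Johnson (1968) showed that this test fails at some nearly degenerate non-Gaussian laws, but their result concerns one statistic. Hoff, Niu and Wellner (2014) computed the information in the full rank likelihood of a Gaussian copula, with the correlation matrix fixed as $n$ grows. Other notions of rank have strong efficiency guarantees (Oja, 1999; Deb, Bhattacharya and Sen, 2021), but they give up the marginal invariance. We know of no earlier result that determines the power of the best rank test jointly in $n$ and $\kappa$.

Our first contribution is a finite-sample lower bound for every function of the coordinatewise ranks, even one chosen with knowledge of the covariance matrix and the shift. The proof imitates the shift by moving the observations inside the gaps between their neighbours.

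We then show that the bound is sharp. The main step recovers the whitened data from the ranks, down to a resolution of order $1/n$, by minimising a regularised generalised variance. This is much finer than the error of order $n^{-1/2}$ made by normal scores. For a shift of Mahalanobis length $\Delta\le1$ and samples of comparable sizes, the best rank test therefore needs, in the worst case,

$$
n\asymp \frac1{\Delta^{2}}+\frac{\kappa^{1/3}}{\Delta^{2/3}}\quad(K\ge3),\qquad n\asymp\frac1{\Delta^{2}}+\frac{\kappa^{1/4}}{\Delta}\quad(K=2).
$$

From dimension three on, the factor $\kappa$ paid by the Wilcoxon statistic can thus be reduced to a cube root, and no further. In dimension two only the constants can be improved.

Section 2 sets up the problem and states the lower bounds. Section 3 describes the tests that attain them. Proofs are collected in the appendices.

## 2 Limits of Rank Tests for Homogeneity

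### 2.1 The two-sample problem

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent vectors of $\mathbb R^K$, where $K\ge2$ is fixed. The first $n_1$ have law $\mathcal N(\mu,C)$ and the other $n_2=n-n_1$ have law $\mathcal N(\mu+\delta,C)$, with $C$ nonsingular. We assume that $n/4\le n_1\le 3n/4$, and we test $(H_0)$: $\delta=0$. Put $\Delta^2=\delta'C^{-1}\delta$. Let $\Gamma$ be the correlation matrix associated with $C$, and $\kappa(C)=\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)$.

Denote by $R_i^{(k)}$ the rank of $X_{i,k}$ among $X_{1,k},\dots,X_{n,k}$. A *rank test* is any function $\phi$ of the array $(R_i^{(k)})$ with values in $[0,1]$. In the absence of ties, these are exactly the tests that are invariant under increasing transformations of each coordinate. When studying them we may take $\mu=0$ and, if convenient, $C=\Gamma$.

With $\bar{\mathbf R}_i=(R_i^{(k)}-(n+1)/2)_{k\le K}$, the multivariate Wilcoxon statistic is

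$$
S_n=\mathbf U_n'\hat\Sigma_n^{\dagger}\mathbf U_n,\qquad
\mathbf U_n=\frac{2}{\sqrt{nn_1n_2}}\sum_{j>n_1}\bar{\mathbf R}_j,\qquad
\hat\Sigma_n=\frac4{n^3}\sum_{i=1}^n\bar{\mathbf R}_i\bar{\mathbf R}_i' ,
\tag{1}
$$

where $\dagger$ denotes the Moore–Penrose inverse. Equivalently, $U_{n,k}=(nn_1n_2)^{-1/2}\sum_{i\le n_1<j}\operatorname{sign}(X_{j,k}-X_{i,k})$. LLC centre the ranks at $n/2$ in $\hat\Sigma_n$, which adds $n^{-2}$ to each entry.

Two families of laws turn out to be least favourable. Let $\xi_1,\dots,\xi_K$ be independent standard normal variables, $0<\sigma\le1$, and $(e_k)$ the canonical basis. An observation of the first sample, and the shift, are given by

$$
\begin{aligned}
(M_2):\quad&(\xi_1,\ \xi_1+\sigma\xi_2,\ \xi_3,\dots,\xi_K),&&\delta=\sigma\Delta\, e_2,\\
(M_3):\quad&(\xi_1,\ \xi_2,\ \xi_1+\xi_2+\sigma\xi_3,\ \xi_4,\dots,\xi_K),&&\delta=\sigma\Delta\, e_3\quad(K\ge3).
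\end{aligned}
$$

The extreme eigenvalues of $\Gamma$ are $1\pm(1+\sigma^2)^{-1/2}$ in $(M_2)$ and $1\pm(1+\sigma^2/2)^{-1/2}$ in $(M_3)$. In both cases,

$$
4\le\sigma^2\kappa(C)\le10. \tag{2}
$$

The following proposition, proved in Appendix A, restates Bickel's phenomenon for varying $\kappa$. It serves as our benchmark.

**Proposition 1.** *In model $(M_3)$, let $n\to\infty$ and $\sigma\to0$, with $\Delta^2=o(\kappa(C)/n)$. Then $S_n$ converges in distribution to $\chi^2_K$, as it does under $(H_0)$.*

### 2.2 Lower bounds for all rank tests

Theorem 1, proved in Appendix B, limits what any other use of the ranks can achieve.

**Theorem 1.** *Let $\phi$ be a rank test, which may depend on $\sigma$ and $\Delta$. In model $(M_3)$,*

$$
|\mathbb E_\delta\phi-\mathbb E_0\phi|\le 9\,n^{3/2}\sigma\Delta+n^2e^{-n}. \tag{3}
$$

*In model $(M_2)$,*

$$
|\mathbb E_\delta\phi-\mathbb E_0\phi|\le\min\{n\sigma^{1/2}\Delta,\ n^2\sigma\Delta\}. \tag{4}
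$$

The difference between the two bounds comes from the gaps. In $(M_3)$ a displacement can be shared between three coordinates, and an observation rarely has a very close neighbour in all three. In $(M_2)$ the two gaps tend to be small together.

The proof does not use the restriction on $n_1$. Theorem 1 therefore applies to every rank-based change-point test, including those of LLC, wherever the change occurs. Letting $\sigma\to0$ in (4) also shows that a rank test whose Gaussian power depends only on $\Delta$ has constant power.

## 3 Tests Attaining the Bounds

### 3.1 Recovering the data from their ranks

We reserve the first $N<n_1$ observations as a training sample. Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f. For $0<\varepsilon<1/10$, define $A>0$, $\tau$, $\zeta$ and $B$ by

$$
\varphi(A)=\varepsilon,\qquad \tau=\varepsilon^{-7}/N,\qquad \zeta=\varepsilon\tau,\qquad B=\lceil\varepsilon^{-8}\rceil .
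$$

Let $z_j=\Phi^{-1}(j/(N+1))$, and call $j$ *central* if $|z_j|\le A$. A *block* is a set $\{bB,\dots,(b+1)B\}$, with $b$ an integer, all of whose elements are central. It is *regular* for $y\in\mathbb R^N$ if

$$
|(y_j-z_j)-(y_{bB}-z_{bB})|\le\zeta\quad\text{for all $j$ in the block.}
$$

A nondecreasing vector $y$ is *admissible* if

- $\sum_jy_j^2\le2N$;
- $|y_j-z_j|\le\varepsilon$ for every central $j$;
- at most $\varepsilon N/B$ blocks fail to be regular.

The admissible vectors form a compact set containing $z$.

Choose one admissible vector for each coordinate, and arrange its entries in the order given by the training ranks of that coordinate. This produces points $\mathbf Y_1,\dots,\mathbf Y_N\in\mathbb R^K$. Let $(\hat{\mathbf Y}_i)$ be a choice that minimises

$$
\det\Big(\frac1N\sum_{i=1}^N\mathbf Y_i\mathbf Y_i'+\tau^2\mathrm{Id}\Big), \tag{5}
$$

selected by a fixed rule from the training ranks. Let $\hat L$ be the lower triangular Cholesky factor of the minimising matrix. Minimising a generalised variance over transformations of the variables is an idea from optimal scaling (Kuhfeld, Sarle and Young, 1985). The admissibility constraints and the term $\tau^2\mathrm{Id}$ are what allow us to analyse it.

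Let $x_1<\dots<x_N$ and $y_1\le\dots\le y_N$ be the sorted $k$th coordinates of the training points and of the $\hat{\mathbf Y}_i$. Set $\hat g_k(t)=y_j$, where $j$ is the largest central index with $x_j\le t$, or the smallest central index if there is none. Let $\hat g$ act on $\mathbb R^K$ by applying $\hat g_k$ to the $k$th coordinate. Both $\hat L$ and the vectors $\hat g(\mathbf X_i)$, $i>N$, are functions of the ranks. Their accuracy is established in Appendix C.

**Theorem 2.** *There are positive functions $r(\varepsilon)$ and $N_0(\varepsilon)$, depending only on $K$, with $r(\varepsilon)\to0$ as $\varepsilon\to0$, for which the following holds. Let $N\ge N_0(\varepsilon)$, and let the training sample be i.i.d. $\mathcal N(0,\Gamma)$ for an arbitrary nonsingular correlation matrix $\Gamma$. Let $L$ be the Cholesky factor of $\Gamma+\tau^2\mathrm{Id}$. With probability at least $1-r(\varepsilon)$, the training sample is such that $\tau\|\hat L^{-1}-L^{-1}\|\le r(\varepsilon)$ and*

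$$
\mathbb P\big(|\hat L^{-1}\hat g(\mathbf X)-L^{-1}\mathbf X|>r(\varepsilon)\big)\le r(\varepsilon)
$$

*for a new observation $\mathbf X\sim\mathcal N(m,\Gamma)$, whenever $|L^{-1}m|\le1$.*

The theorem does not say that each coordinate is recovered to within $\tau$. It says that the errors cancel along the linear combinations of small variance, which is where Hotelling's statistic needs precision.

### 3.2 Power of the resulting test

Take $N=\lfloor n/8\rfloor$ and $B_0=\lfloor\varepsilon^{-5}\rfloor$. In each coordinate, the training order statistics $x_{B_0},x_{2B_0},\dots$ cut the line into bins, closed on the left. Consider two classes of sets:

- $\mathcal E_1$ consists of the sets $\{\mathbf x:v'\hat g(\mathbf x)>u\}$, with $v\in\mathbb R^K$ and $u\in\mathbb R$;
- $\mathcal E_2$ consists of the sets $\{\mathbf x:\sum_kf_k(\mathbf x_k)>0\}$, with each $f_k$ constant on the bins of coordinate $k$.

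Their Vapnik–Chervonenkis (VC) dimensions are at most $d_1=K+1$ and $d_2=K(N/B_0+1)$. The first class detects small shifts and the second large ones. Let $\hat P_1$ and $\hat P_2$ be the empirical measures of $(\mathbf X_i)_{N<i\le n_1}$ and $(\mathbf X_i)_{i>n_1}$. Then

$$
D_\ell=\sup_{E\in\mathcal E_\ell}|\hat P_2(E)-\hat P_1(E)|,\qquad \ell=1,2,
$$

are rank statistics.

For $m$ i.i.d. points and a class of VC dimension $d$, the expected uniform deviation of the empirical measure is at most an absolute constant times $\sqrt{d/m}$ (Vershynin, 2018, Theorem 8.3.23). Conditioning on the training sample, we obtain $\mathbb ED_\ell\le c_1\sqrt{d_\ell/n}$ for i.i.d. data, with $c_1$ absolute. We reject $(H_0)$ if

$$
D_\ell>2c_1\alpha^{-1}\sqrt{d_\ell/n}\quad\text{for }\ell=1\text{ or }\ell=2. \tag{6}
$$

By Markov's inequality, this test has level $\alpha$ for every i.i.d. sample with continuous marginals. Its power is derived in Appendix D.

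**Theorem 3.** *For $\alpha,\beta\in(0,1)$ there are $\varepsilon$, $c_0$ and $n_0$, depending only on $K,\alpha,\beta$, such that for $n\ge n_0$ the test (6) has power at least $1-\beta$ in the Gaussian model whenever*

$$
n\,\delta'\big(C+n^{-2}\operatorname{diag}C\big)^{-1}\delta\ge c_0 .
$$

Up to constants, ranking thus costs no more than adding to each standardised coordinate an independent noise of standard deviation $1/n$.

### 3.3 The bivariate case

When $K=2$ a faster rate is available, and the Wilcoxon statistic already attains it. The proof is in Appendix E.

**Theorem 4.** *Let $K=2$ and $\alpha,\beta\in(0,1)$. Reject $(H_0)$ when the statistic $S_n$ of (1) exceeds the $(1-\alpha)$-quantile of its permutation distribution. There are $c_0$ and $n_0$, depending only on $\alpha,\beta$, such that for $n\ge n_0$ this test has power at least $1-\beta$ in the Gaussian model whenever*

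$$
\Delta^2\ge c_0\Big(\frac1n+\frac{\sqrt{\kappa(C)}}{n^2}+\frac{\kappa(C)}{n^4}\Big).
$$

### 3.4 Comparison with Hotelling's test

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\rho_n(\kappa)$ be the infimum of the numbers $\rho$ for which some rank test has level $\alpha$, and power at least $1-\beta$ whenever $\Delta\ge\rho$, over all Gaussian models with $\kappa(C)\le\kappa$. For Hotelling's test the corresponding squared separation is of order $1/n$, whatever $\kappa$. The two corollaries below are proved in Appendix F.

**Corollary 1.** *For $n\ge n_0$ and all $\kappa\ge1$,*

$$
\rho_n(\kappa)^2\asymp
\begin{cases}
\dfrac1n+\dfrac{\sqrt\kappa}{n^2}+\dfrac{\kappa}{n^4},&K=2,\\[2ex]
\dfrac1n+\dfrac{\kappa}{n^3},&K\ge3,
\end{cases}
$$

*where $n_0$ and the implied constants depend only on $K,\alpha,\beta$.*

In both cases the loss begins at $\kappa\asymp n^2$. Below this threshold not even a constant factor need be lost. Write $H_n$ for Hotelling's statistic.

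**Corollary 2.** *Let $K\ge2$ be fixed.*

*(a) If $\kappa_n=o(n^2)$, there are rank statistics $Q_n$, whose construction uses $(\kappa_n)$, such that $Q_n-H_n\to0$ in probability along every sequence of Gaussian models with $\kappa(C_n)\le\kappa_n$ and $n\Delta_n^2$ bounded.*

*(b) If $\kappa_n/n^2\to\infty$, there is a sequence of Gaussian models with $\kappa(C_n)\le\kappa_n$ along which the power of Hotelling's test tends to one, while $\mathbb E_{\delta_n}\phi_n-\mathbb E_0\phi_n\to0$ for all rank tests $\phi_n$.*

## 4 Conclusion

For Gaussian shifts in fixed dimension, we have determined the worst-case cost of coordinatewise ranking, up to constants, as a function of the sample size and the condition number. In dimension at least three, most of the loss suffered by the Wilcoxon statistic is avoidable. The ranks themselves begin to fail only when the condition number reaches $n^2$.

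The test (6) is designed to show that the lower bound is sharp. Its constants are large, and we claim no efficient algorithm for the non-convex problem (5). A practical version remains to be found. The exact efficiency when $\kappa/n^2$ tends to a positive limit is also open, as is the behaviour when $K$ grows with $n$.

## A Appendix: Proof of Proposition 1

Put $\eta=\sigma\Delta$. By (2), $\sqrt n\,\eta\to0$. From the same variables $\xi_{i,k}$, build three data sets whose noise level and shift are $(\sigma,\eta)$, $(\sigma,0)$ and $(0,0)$. They differ only in the third coordinate. A given pair of observations is ordered differently in the first two sets with probability $O(\eta)$, and in the last two with probability $O(\sigma)$.

Hence the three matrices $\hat\Sigma_n$ differ by $O(\sigma+\eta)$ in $L^1$. The first two values of $U_{n,3}$ differ by $O(\sqrt n\,\eta)$ in $L^1$. The last two differ by a centred two-sample U-statistic of variance $O(\sigma)$.

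The third data set is i.i.d. from a fixed law with continuous marginals. By the proof of Theorem 1 of LLC, applied along subsequences on which $n_1/n$ converges, it satisfies $\mathbf U_n\to\mathcal N(0,\Sigma)$ in distribution and $\hat\Sigma_n\to\Sigma$ in probability. For Gaussian data, $\Sigma_{k\ell}=(2/\pi)\arcsin(\Gamma_{k\ell}/2)$. Although $\Gamma$ is singular at $\sigma=0$,

$$
\lambda_{\min}(\Sigma)=\frac13-\frac{2\sqrt2}{\pi}\arcsin(2^{-3/2})>0.007 .
$$

Slutsky's lemma completes the proof. ∎

## B Appendix: Proof of Theorem 1

Let $f_t$ be the density on $\mathbb R^{nK}$ of the whole sample under the shift $t\delta$, $0\le t\le1$, and $\mathbb E_{t\delta}$ the corresponding expectation. Put $a_i=\mathbf 1(i>n_1)$.

**Lemma 1.** *Let $W=(W_{i,k})$ be a bounded Lipschitz vector field on $\mathbb R^{nK}$ such that $W_{i,k}(x)=0$ whenever $x_{i,k}=x_{j,k}$ for some $j\ne i$. Set $V_i=a_i\delta-W_i$. For every rank test $\phi$,*

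$$
\Big|\frac{d}{dt}\mathbb E_{t\delta}\phi\Big|^2\le\frac14\sum_{i=1}^n\mathbb E_{t\delta}\big[V_i'C^{-1}V_i+\|\nabla W_i\|_{HS}^2\big],
$$

*where $\nabla W_i$ is the Jacobian matrix with respect to all $nK$ variables and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*

*Proof.* The test is constant on each polyhedral cone on which the ranks are constant. A facet of such a cone lies in a hyperplane $x_{i,k}=x_{j,k}$. There the normal component of $W$ is proportional to $W_{i,k}-W_{j,k}=0$. By the divergence theorem, $\operatorname{div}(Wf_t)$ integrates to zero over each cone. Since $\partial_tf_t=-\operatorname{div}((V+W)f_t)$, we obtain

$$
\frac d{dt}\mathbb E_{t\delta}\phi=-\int(\phi-\tfrac12)\operatorname{div}(Vf_t).
$$

For a standard Gaussian vector $G$ and a Lipschitz field $u$, integration by parts gives

$$
\mathbb E\big[(G'u(G)-\operatorname{div}u(G))^2\big]=\mathbb E|u(G)|^2+\mathbb E\operatorname{tr}\big[(\nabla u(G))^2\big]
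$$

(Nualart, 2006, Proposition 1.3.1). Apply this identity after whitening. Whitening conjugates the Jacobian matrix and so leaves the trace unchanged. Therefore

$$
\int\frac{(\operatorname{div}(Vf_t))^2}{f_t}=\sum_i\mathbb E_{t\delta}V_i'C^{-1}V_i+\mathbb E_{t\delta}\operatorname{tr}[(\nabla V)^2].
$$

The trace is at most $\|\nabla W\|_{HS}^2$, and the Cauchy–Schwarz inequality concludes. ∎

Deforming a translation so that it respects hard constraints is an idea familiar from statistical mechanics (Richthammer, 2007). To define our deformations, put $\eta=\sigma\Delta$ and $d_{i,k}=\min_{j\ne i}|x_{i,k}-x_{j,k}|$. Note that $|\nabla d_{i,k}|^2=2$ almost everywhere.

**Proof of (3).** Let $s_i=d_{i,1}+d_{i,2}+d_{i,3}$, $m_i=\max(s_i,\sigma)$ and

$$
W_i=\frac{a_i\eta}{m_i}\,(-d_{i,1},\,-d_{i,2},\,d_{i,3},\,0,\dots,0)'.
$$

The vector in parentheses has norm at most $m_i$, and its Jacobian matrix has Hilbert–Schmidt norm $\sqrt6$. Also $|\nabla m_i|\le\sqrt6$. Thus $\|\nabla W_i\|_{HS}^2\le24\eta^2/m_i^2$, and $W$ satisfies the assumptions of Lemma 1.

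In $(M_3)$, $v'C^{-1}v=v_1^2+v_2^2+(v_3-v_1-v_2)^2/\sigma^2+\sum_{k>3}v_k^2$. It follows that

$$
V_i'C^{-1}V_i\le\eta^2+\eta^2\sigma^{-2}(1-s_i/m_i)^2\le\eta^2(1+m_i^{-2}),
$$

because $1-s_i/m_i$ vanishes unless $m_i=\sigma$.

It remains to bound $\mathbb E_{t\delta}m_i^{-2}$. Each of the first three coordinates has a density bounded by $(2\pi)^{-1/2}$, and each pair of them has a density bounded by $(2\pi)^{-1}$. Given $\mathbf X_i$, another observation is therefore within $u$ of it in one specified coordinate with probability at most $u$, and in two with probability at most $u^2$. The event $s_i<u$ requires such a neighbour in each of the three coordinates. Distinguishing the cases of three, two or one distinct neighbours gives

$$
\mathbb P(s_i<u)\le n^3u^3+3n^2u^3+nu^2\le4n^3u^3+nu^2 .
$$

Use this bound for $u\le1/n$ and the bound $1$ for $u>1/n$. If $\sigma\ge e^{-n}$, then

$$
\mathbb E_{t\delta}m_i^{-2}=\int_\sigma^\infty2u^{-3}\,\mathbb P(s_i<u)\,du\le9n^2+2n\log_+\frac1{n\sigma}\le11n^2 .
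$$

Lemma 1 now yields $|\frac d{dt}\mathbb E_{t\delta}\phi|\le\frac12\eta\sqrt{n(1+275n^2)}\le9n^{3/2}\eta$, and we integrate over $t$.

If $\sigma<e^{-n}$, compare with the model having noise level $e^{-n}$, the same $\eta$ and the same $\xi_{i,k}$. The order of a pair $i,j$ can differ only if a normal variable of variance 4, independent of $\xi_{i,3}-\xi_{j,3}$, is at most $e^{-n}|\xi_{i,3}-\xi_{j,3}|$ in absolute value. This has probability at most $e^{-n}$. Summing over the pairs and the two hypotheses adds at most $n^2e^{-n}$.

**Proof of (4).** Take $W_i=a_i\eta\min(1,d_{i,2}/\sigma)\,e_2$. Then

$$
V_i'C^{-1}V_i+\|\nabla W_i\|_{HS}^2\le3\Delta^2\,\mathbf 1(d_{i,2}<\sigma),
$$

and $\mathbb P(d_{i,2}<\sigma)\le n\sigma$. Lemma 1 gives the first bound. For the second, adding $\eta e_2$ to the second sample changes the order of a given pair with probability at most $\eta$. ∎

## C Appendix: Proof of Theorem 2

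In this appendix and the next, $o(1)$ denotes a quantity that is bounded in absolute value, for all $N\ge N_0(\varepsilon)$ and all $\Gamma$, by a deterministic function of $\varepsilon$ tending to zero with $\varepsilon$. We write $o(N)$ for $N\,o(1)$, and "with high probability" means with probability $1-o(1)$. Constants in $O(\cdot)$ depend only on $K$, and $\varepsilon$ is taken small. For consecutive central indices,

$$
2/N\le z_{j+1}-z_j\le1/(N\varepsilon)=\varepsilon^5\zeta . \tag{7}
$$

**Step 1: the true data are admissible.** Fix a coordinate, with order statistics $x_j$. As $N\to\infty$, we have $N^{-1}\sum x_j^2\to1$ and $\max_{j\text{ central}}|x_j-z_j|\to0$ in probability.

Write $\Phi(x_j)=E_j/E_{N+1}$, where the $E_j$ are partial sums of independent standard exponential variables. By the mean value theorem, for $j$ in block $b$,

$$
x_j-x_{bB}=\frac{(E_j-E_{bB})(1+\vartheta_1)}{N\varphi(z_{bB})},\qquad z_j-z_{bB}=\frac{(j-bB)(1+\vartheta_2)}{N\varphi(z_{bB})}.
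$$

For fixed $\varepsilon$, the terms $\vartheta_1,\vartheta_2$ tend to zero in probability, uniformly in $b$ and $j$. Outside an event of vanishing probability, a block is therefore regular as soon as

$$
\max_j|E_j-E_{bB}-(j-bB)|\le\varepsilon^{-5}/2 .
$$

By Kolmogorov's inequality, this fails with probability at most $4B\varepsilon^{10}\le8\varepsilon^2$. There are at most $N/B$ blocks, so Markov's inequality shows that $x$ is admissible with high probability. From now on we work on the event that all $K$ sorted coordinates are admissible.

Admissibility of $x$ and $y$ gives $|y_j-x_j|\le2\varepsilon$ and $x_{j+1}-x_j\le2\varepsilon+1/(N\varepsilon)$ at central indices. Hence

$$
|\hat g_k(t)|\le|t|+1\quad\text{for all }t. \tag{8}
$$

**Step 2: approximation by piecewise translations.** Call a block *good* if it is regular for both $x$ and $y$. Since $A\to\infty$ as $\varepsilon\to0$, there are $(1-o(1))N/B$ good blocks. For such a block put $J_b=[x_{bB},x_{(b+1)B})$ and $s_b=y_{bB}-x_{bB}$. Within it, $|y_j-x_j-s_b|\le2\zeta$, and $x_{j+1}-x_j\le3\zeta$ by (7). Consequently

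$$
|\hat g_k(t)-t-s_b|\le5\zeta\quad\text{for }t\in J_b .
$$

Remove from each good $J_b$ the points within $2\tau/\sqrt\varepsilon$ of its endpoints, and let $\Omega_k$ be the union of what remains. By (7) and regularity, $J_b$ has length at least $\tau/\varepsilon$, and the removal discards a fraction $O(\sqrt\varepsilon)$ of its length and of its training points. Moreover, $J_b$ lies within $\varepsilon$ of $[z_{bB},z_{(b+1)B}]$, their lengths differ by at most $\zeta$, and $\varphi$ varies over them by a factor $1+O(A\varepsilon)$. The latter interval has normal measure $B/(N+1)$. Thus $\Omega_k$ has standard normal measure $1-o(1)$ and contains all but $o(N)$ of the $x_j$. Put $\Omega=\prod_k\Omega_k$.

Divide the line into cells $[l\zeta,(l+1)\zeta)$, $l\in\mathbb Z$. For each good block, define $g_k(t)=t+\bar s_b$ on the cells contained in $[x_{bB}+3\zeta,\,x_{(b+1)B}-3\zeta]$, where $\bar s_b$ is the multiple of $\zeta$ nearest to $s_b$. Leave $g_k$ undefined elsewhere. The image of these cells lies in $(y_{bB},y_{(b+1)B})$, so $g_k$ is strictly increasing on its domain.

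The domain and image of $g_k$ are unions of cells in $[-A-1,A+1]$, and together they determine $g_k$. Therefore $g=(g_1,\dots,g_K)$ belongs to a deterministic class of increasing piecewise translations of cardinality $\exp O(A/\zeta)=e^{o(N)}$. For $t\in\Omega_k$ and $|u|\le\tau/\sqrt\varepsilon$, the point $t+u$ is in the domain of $g_k$, and

$$
|g_k(t+u)-\hat g_k(t)-u|\le6\zeta,\qquad|\hat g_k(t+u)-\hat g_k(t)-u|\le10\zeta. \tag{9}
$$

We also discretise $\hat L^{-1}$. Its norm is at most $1/\tau$, and its diagonal entries are at least $1/\sqrt3$. Let $\Lambda$ be obtained by rounding its entries to multiples of $1/N$. Then $\Lambda$ is lower triangular with positive diagonal, and it takes $N^{O(1)}$ possible values. The rounding changes $\hat L^{-1}g$ and $\log\det\hat L^{-1}$ by $O(A/N)$.

**Step 3: a likelihood comparison.** Let $\varphi_K$ be the standard normal density on $\mathbb R^K$, and let $p$ be the density of $\mathcal N(0,LL')$. For each pair $(g,\Lambda)$ in the finite class just described, put

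$$
q(\mathbf x)=\varphi_K(\Lambda g(\mathbf x))\det\Lambda
$$

on the domain of $g$, and $q=0$ elsewhere. As $g$ is an injective piecewise translation, $\int q\le1$. We show that the pair built in Step 2 satisfies, with high probability,

$$
\int\sqrt{pq}\ge1-o(1). \tag{10}
$$

For the analysis only, introduce independent standard normal vectors $\mathbf Z_i$ and set $\tilde{\mathbf X}_i=\mathbf X_i+\tau\mathbf Z_i$, $i\le N$. These vectors are i.i.d. with density $p$. With high probability, the set

$$
I=\{i\le N:\ \mathbf X_i\in\Omega,\ |\mathbf Z_i|_\infty\le\varepsilon^{-1/2}\}
$$

has $N-o(N)$ elements. For the pair of Step 2,

$$
\sum_{i\in I}\log\frac qp(\tilde{\mathbf X}_i)=\frac12\sum_{i\in I}|L^{-1}\tilde{\mathbf X}_i|^2-\frac12\sum_{i\in I}|\Lambda g(\tilde{\mathbf X}_i)|^2+|I|\log(\det\Lambda\det L). \tag{11}
$$

The following three bounds hold with high probability.

- The first sum is at least $NK-o(N)$. This follows from the law of large numbers, the omitted terms being controlled by the Cauchy–Schwarz inequality and the sum of fourth powers.
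- The second sum is at most $NK+o(N)$. For $i\in I$ we have $\hat g(\mathbf X_i)=\hat{\mathbf Y}_i$, so (9) gives $\Lambda g(\tilde{\mathbf X}_i)=\hat L^{-1}(\hat{\mathbf Y}_i+\tau\mathbf Z_i)+O(\varepsilon)$. Given the training sample, $\sum_{i\le N}|\hat L^{-1}(\hat{\mathbf Y}_i+\tau\mathbf Z_i)|^2$ has mean $NK$, by the definition of $\hat L$, and variance at most $6NK$.
- The last term is at least $-o(N)$. The true data compete in (5), and $N^{-1}\sum_{i\le N}\mathbf X_i\mathbf X_i'\preceq(1+\varepsilon)\Gamma$ with high probability. Hence $\det\hat L\le(1+\varepsilon)^{K/2}\det L$.

Thus (11) is at least $-o(N)$.

We now use the standard union bound for likelihood ratios (see Wong and Shen, 1995). For a deterministic triple $(g,\Lambda,I)$, the product $\prod_{i\in I}\sqrt{q/p}\,(\tilde{\mathbf X}_i)$ has expectation $(\int\sqrt{pq})^{|I|}$. There are $e^{o(N)}$ triples with $|I|\ge N-o(N)$. By Markov's inequality, with high probability every one of these products is at most $e^{o(N)}$ times its expectation. Applying this to the triple in (11) proves (10).

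**Step 4: from densities to maps.** On the domain of $g$, let

$$
M(\mathbf x)=\tfrac12\big(\Lambda g(\mathbf x)+L^{-1}\mathbf x\big),\qquad u(\mathbf x)=|\Lambda g(\mathbf x)-L^{-1}\mathbf x| .
$$

The $k$th component of $M$ depends only on the first $k$ variables and is strictly increasing in the $k$th. Hence $M$ is injective. It is piecewise affine, with Jacobian determinant

$$
\prod_k\tfrac12(\Lambda_{kk}+1/L_{kk})\ge(\det\Lambda/\det L)^{1/2}.
$$

This use of triangular maps goes back to Knothe (1957). The parallelogram identity gives

$$
\sqrt{pq}\;e^{u^2/8}=\varphi_K(M)\,(\det\Lambda/\det L)^{1/2},
$$

and a change of variables shows that the integral of the right-hand side is at most one. With (10), it follows that $\int u^2\sqrt{pq}=o(1)$. Also,

$$
\int|p-\sqrt{pq}|\le\Big(2-2\int\sqrt{pq}\Big)^{1/2}=o(1).
$$

A vector with density $p$ therefore lies, with high probability, in the domain of $g$ and satisfies $u=o(1)$.

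**Step 5: removing the noise.** Fix a training sample for which (10) holds. Let $|L^{-1}m|\le1$, let $\mathbf X\sim\mathcal N(m,\Gamma)$, and let $\mathbf Z$ be an independent standard normal vector. The likelihood ratio of $\mathbf X+\tau\mathbf Z$ with respect to $p$ has second moment at most $e$. So the conclusion of Step 4 also holds for this vector. Likewise $|m_k|\le\sqrt2$, so $\mathbf X\in\Omega$ with high probability. By (9), with high probability,

$$
\big(\hat L^{-1}\hat g(\mathbf X)-L^{-1}\mathbf X\big)+\tau(\hat L^{-1}-L^{-1})\mathbf Z=o(1).
$$

The same is true with $-\mathbf Z$ in place of $\mathbf Z$. Adding and subtracting shows that each of the two terms is $o(1)$ with high probability. The norm of the second is at least $\tau\|\hat L^{-1}-L^{-1}\|$ times the absolute value of a standard normal variable. Both assertions follow. ∎

## D Appendix: Proof of Theorem 3

Take $\mu=0$ and $C=\Gamma$. Fix a training sample for which the conclusions of Appendix C hold. Put

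$$
\theta=|L^{-1}\delta|,\qquad v=L^{-1}\delta/\theta,\qquad w=(L^{-1})'v,\qquad\hat w=(\hat L^{-1})'v .
$$

Then $|w|,|\hat w|\le1/\tau$ and $\tau|\hat w-w|=o(1)$. Moreover,

$$
w'\delta=\theta,\qquad\delta=\theta(\Gamma w+\tau^2w),\qquad w'\Gamma w+\tau^2|w|^2=1. \tag{12}
$$

We exhibit a set in $\mathcal E_1$ or $\mathcal E_2$ that separates the laws of the two samples.

**Small shifts: $\theta\le1$.** Let $F=\hat w'\hat g$ and $\psi(s)=\max(-4,\min(s,4))$. For $\mathbf X\sim\mathcal N(m,\Gamma)$, set $G(m)=\mathbb E\psi(F(\mathbf X))$. This is a smooth function of $m$. At a point $m$ of the segment $[0,\delta]$, we bound its derivative along each of the two parts of $\delta$ in (12).

By Theorem 2, $F(\mathbf X)-w'\mathbf X=o(1)$ with high probability. The variable $w'\mathbf X$ is normal, with mean in $[0,1]$ and variance at most one. Differentiating the Gaussian density and then integrating by parts,

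$$
(\Gamma w)'\nabla G(m)=\mathbb E[\psi(F(\mathbf X))\,w'(\mathbf X-m)]=w'\Gamma w\;\mathbb P(|w'\mathbf X|<4)+o(1)\ge\tfrac15w'\Gamma w-o(1). \tag{13}
$$

For the second part we use monotonicity. Let $\nu_a\ge0$ be the jump of $\hat g_k$ at $a$. Summing over the finitely many jump points,

$$
\partial_kG(m)=\sum_a\varphi(a-m_k)\,\mathbb E\big[\psi(F(\mathbf X))-\psi(F(\mathbf X)-\hat w_k\nu_a)\,\big|\,X_k=a\big].
$$

Write this as $\hat w_k\lambda_k$, with $\lambda_k=1$ if $\hat w_k=0$. We claim that

$$
1/5\le\lambda_k\le3. \tag{14}
$$

Assume $\hat w_k\neq0$. Since $\psi$ is 1-Lipschitz, (8) gives, with $\xi$ standard normal,

$$
\lambda_k\le\sum_a\nu_a\varphi(a-m_k)=\mathbb E[\xi\,\hat g_k(\xi+m_k)]\le3 .
$$

Since $\psi$ is nondecreasing, $\lambda_k\ge\sum_a\nu_a\varphi(a-m_k)\pi^*(a)$. Here $\pi^*(a)$ is the conditional probability, given $X_k=a$, that both arguments of $\psi$ lie in $[-4,4]$.

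Let $\mathcal O=\{\mathbf x\in\Omega:|F(\mathbf x)|\le3\}$ and $\pi(t)=\mathbb P(\mathbf X\in\mathcal O\mid X_k=t)$. Then $\pi$ vanishes outside $\Omega_k$, and

$$
\mathbb P(\mathbf X\in\mathcal O)\ge\mathbb P(|w'\mathbf X|\le5/2)-o(1)\ge4/5 .
$$

Put $h=\sqrt\varepsilon\,\tau$. By (9), $|F|\le3+\sqrt K(2h+10\zeta)/\tau\le4$ within sup-distance $2h$ of $\mathcal O$. The law of $\mathbf X$ given $X_k=a$ is the translate by $(a-t)\Gamma e_k$ of its law given $X_k=t$, and the entries of $\Gamma$ lie in $[-1,1]$. Hence $\pi^*(a)\ge\pi(t)$ whenever $|a-t|\le h$.

For $t\in\Omega_k$ and $|a-t|\le h$, we also have $\varphi(a-m_k)\ge\varphi(t-m_k)/2$ once $N$ is large. Finally, (9) gives $\sum_{|a-t|\le h}\nu_a\ge2h-20\zeta\ge h$ for $t\in\Omega_k$. Therefore

$$
\lambda_k\ge\sum_a\frac{\nu_a}{4h}\int_{a-h}^{a+h}\varphi(t-m_k)\pi(t)\,dt\ge\frac14\,\mathbb P(\mathbf X\in\mathcal O)\ge\frac15,
$$

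which proves (14).

From (14) and $\tau|\hat w-w|=o(1)$ we get $\tau^2w'\nabla G(m)\ge\tau^2|w|^2/5-o(1)$. Together with (12) and (13), this gives $\delta'\nabla G(m)\ge\theta/8$. Thus $G(\delta)-G(0)\ge\theta/8$. Since $\psi(s)=-4+\int_{-4}^4\mathbf 1(s>u)\,du$, some set $\{F>u\}\in\mathcal E_1$ has probabilities under the two laws that differ by at least $\theta/64$.

**Large shifts: $\theta>1$.** Suppose first that $|\delta_k|>1$ for some $k$. By admissibility, coordinate $k$ has a bin boundary $t$ with $|t|\le2\varepsilon$. The set $\{\mathbf x_k\ge t\}$ belongs to $\mathcal E_2$, and its two probabilities differ by at least $\Phi(1)-\Phi(0)-o(1)\ge1/8$.

Otherwise both laws give $\Omega$ probability $1-o(1)$. Let $\ell_k(t)$ be the left endpoint of the bin containing $t$, with $\ell_k=0$ on the leftmost bin, and let $\ell$ act coordinatewise. By (7) and regularity, $B_0$ consecutive gaps of a good block have total length at most $3\zeta$. So for $\mathbf x\in\Omega$,

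$$
|w'(\mathbf x-\ell(\mathbf x))|\le3\sqrt K\varepsilon\le1/4 .
$$

The set $\{w'\ell(\mathbf x)>1/2\}$ belongs to $\mathcal E_2$. By (12), its probability is at most $\Phi(-1/4)+o(1)$ under the first law and at least $\Phi(1/4)-o(1)$ under the second. The difference is again at least $1/8$.

**Conclusion.** Fix $\varepsilon$ so small that the preceding bounds hold, that the exceptional training event has probability at most $\beta/2$, and that the threshold for $D_2$ in (6) is below $1/16$ for large $n$. The last requirement can be met because $d_2/n=O(\varepsilon^5+1/n)$.

For large $n$ we have $1\le n\tau\le9\varepsilon^{-7}$, so

$$
n\theta^2\ge(n\tau)^{-2}\,n\,\delta'(\Gamma+n^{-2}\mathrm{Id})^{-1}\delta\ge c_0\varepsilon^{14}/81 .
$$

For a fixed set $E$, the variance of $\hat P_2(E)-\hat P_1(E)$ is at most $3/n$. If $c_0$ and $n_0$ are large enough, Chebyshev's inequality shows in both cases that the test rejects with conditional probability at least $1-\beta/2$. ∎

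## E Appendix: Proof of Theorem 4

Under the permutation distribution, $\mathbf U_n$ is centred with covariance $n\hat\Sigma_n/(n-1)$. So $S_n$ has mean at most 4, and the critical value is at most $4/\alpha$. Since $\mathbf U_n$ lies in the range of $\hat\Sigma_n$,

$$
S_n\ge(u'\mathbf U_n)^2/u'\hat\Sigma_nu\quad\text{whenever }u'\hat\Sigma_nu>0. \tag{15}
$$

Take $C=\Gamma$. Reflecting a coordinate leaves $S_n$ unchanged, so we may assume $\Gamma_{12}\ge0$.

With $u=e_k$, (15) gives $S_n\ge3U_{n,k}^2$. The variable $U_{n,k}$ has mean $\sqrt{n_1n_2/n}\,(2\Phi(\delta_k/\sqrt2)-1)$ and variance at most one. Hence there is $c=c(\alpha,\beta)$ such that, for large $n$, the power is at least $1-\beta$ whenever $|\delta|_\infty\ge c/\sqrt n$.

Suppose now that $|\delta|_\infty<c/\sqrt n\le1$. In this proof let $\eta=\delta_2-\delta_1$ and $\sigma^2=2(1-\Gamma_{12})$, so that $\sigma^2\kappa(C)\ge1$. We have $\Delta^2\le\eta^2/\sigma^2+2c^2/n$. If $c_0\ge4c^2$, the assumption on $\Delta$ implies

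$$
n^4\eta^2\ge\tfrac12c_0\,(n^3\sigma^2+n^2\sigma+1). \tag{16}
$$

For $i\ne j$, let $h_{ij}=\mathbf 1(X_{i,2}<X_{j,2})-\mathbf 1(X_{i,1}<X_{j,1})$. Put

$$
G_j=R_j^{(2)}-R_j^{(1)}=\sum_{i\ne j}h_{ij},\qquad T=\sum_{j>n_1}G_j=\sum_{i\le n_1<j}h_{ij}.
$$

With $u=e_2-e_1$, (15) gives $S_n\ge4T^2/\sum_jG_j^2$ whenever $T\ne0$. For an absolute constant $c'>0$,

$$
|\mathbb ET|=n_1n_2\,|\Phi(\delta_2/\sqrt2)-\Phi(\delta_1/\sqrt2)|\ge c'n^2|\eta| .
$$

The variables $X_i^\pm=(X_{i,2}\pm X_{i,1})/2$ are independent, and $X_i^+$ has a density bounded by one. Almost surely, $h_{ij}\ne0$ if and only if $|X_j^+-X_i^+|<|X_j^--X_i^-|$. Thus

$$
\mathbb P(h_{ij}\ne0\mid\mathbf X_j)\le2\,\mathbb E\big(|X_j^--X_i^-|\,\big|\,\mathbf X_j\big),
$$

and the right-hand side has $L^2$ norm at most $2s$, where $s=\sigma+|\eta|$. Consequently $\mathbb E|h_{ij}|\le2s$, and $\mathbb E|h_{ij}h_{i'j}|\le4s^2$ for distinct $i,i',j$. Both $\operatorname{Var}T$ and $\mathbb E\sum_jG_j^2$ are therefore $O(v)$, where $v=n^2s+n^3s^2$. By (16),

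$$
\frac v{n^4\eta^2}\le\frac4{c_0}+\sqrt{\frac2{c_0}}+\frac2n .
$$

For large $c_0$ and $n_0$, the inequalities of Chebyshev and Markov give $S_n>4/\alpha$ with probability at least $1-\beta$. ∎

## F Appendix: Proofs of Corollaries 1 and 2

**Corollary 1.** By Pinsker's inequality, every test satisfies $|\mathbb E_\delta\phi-\mathbb E_0\phi|\le\sqrt n\,\Delta/2$. This gives the lower bound of order $1/n$, which suffices when $\kappa<10$. When $\kappa\ge10$, take $\sigma^2=10/\kappa$, so that $\kappa(C)\le\kappa$ by (2). A test with the required level and power has $\mathbb E_\delta\phi-\mathbb E_0\phi\ge1-\alpha-\beta$. Then (3) gives the term $\kappa/n^3$ for $K\ge3$, and (4) gives the terms $\sqrt\kappa/n^2$ and $\kappa/n^4$ for $K=2$.

The upper bound for $K=2$ is Theorem 4. For $K\ge3$, we have $\lambda_{\min}(\Gamma)\ge1/\kappa$, so $\Gamma+n^{-2}\mathrm{Id}\preceq(1+\kappa/n^2)\Gamma$, and Theorem 3 applies. ∎

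**Corollary 2.** For (a), let $\varepsilon=\varepsilon_n\to0$ so slowly that $N=\lfloor\varepsilon n\rfloor\ge N_0(\varepsilon)$ and $\kappa_n\tau^2\to0$. This is possible because $\kappa_n=o(n^2)$. With $r=r(\varepsilon)$, define $\mathbf T_i=\hat L^{-1}\hat g(\mathbf X_i)$ if this vector has norm at most $r^{-1/4}$, and $\mathbf T_i=0$ otherwise. Let

$$
Q_n=\frac{n_1n_2}n\,\Big|\frac1{n_2}\sum_{i>n_1}\mathbf T_i-\frac1{n_1-N}\sum_{N<i\le n_1}\mathbf T_i\Big|^2 .
$$

Assume $(H_0)$, with $\mu=0$ and $C=\Gamma$, and condition on a training sample as in Theorem 2. For $i>N$ we have $|\mathbf T_i-L^{-1}\mathbf X_i|\le r$ outside an event of probability $O(r)$. The truncation and the bounded fourth moment of $L^{-1}\mathbf X_i$ then give

$$
\mathbb E|\mathbf T_i-L^{-1}\mathbf X_i|^2=O(\sqrt r).
$$

These errors are i.i.d., so the difference of their two sample means is centred and is $o_P(n^{-1/2})$. Omitting $N=o(n)$ observations also changes the first sample mean of the $L^{-1}\mathbf X_i$ by $o_P(n^{-1/2})$. Finally, $\Gamma\preceq LL'\preceq(1+\kappa_n\tau^2)\Gamma$. With $\bar{\mathbf X}_{(1)}$ and $\bar{\mathbf X}_{(2)}$ the two sample means, it follows that

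$$
Q_n=\frac{n_1n_2}n(\bar{\mathbf X}_{(2)}-\bar{\mathbf X}_{(1)})'\Gamma^{-1}(\bar{\mathbf X}_{(2)}-\bar{\mathbf X}_{(1)})+o_P(1)=H_n+o_P(1).
$$

The last step is uniform in $\Gamma$ by affine invariance. When $n\Delta_n^2$ is bounded, the alternatives are contiguous to the corresponding null laws, so the equivalence holds under them too.

For (b), use $(M_2)$ with $\sigma^2=10/\kappa_n$, so that $n\sigma\to0$, and take $n\Delta_n^2=(n\sigma)^{-1/2}$. The non-centrality parameter of Hotelling's test tends to infinity. The bound (4) is at most $(n\sigma)^{1/4}$, which tends to zero. ∎
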